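# The number of non-compact strategy sets in games in choice form with open lower sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patriche proved that generalized games in choice form with nonempty convex choice sets and open lower sections have equilibria when all strategy sets are compact and convex. We determine how many strategy sets can be non-compact if every such game is still to have an equilibrium, with no coercivity condition added. For convex sets of weight at most an infinite cardinal $\mathfrak m$ in Hausdorff topological vector spaces, the maximum is exactly the number of infinite regular cardinals not exceeding $\mathfrak m$. Thus $n$ non-compact sets force one of them to have weight at least $\aleph_{n-1}$, and examples attain this bound. For convex sets of finitely additive probabilities on $\mathbb N$ with the weak\* topology, two non-compact sets are possible, and three are possible if and only if the continuum hypothesis fails. The same maximum holds for generalized abstract economies and for four types of systems of vector quasi-equilibrium problems, under corresponding convexity, continuity and feasibility hypotheses.

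## 1. Introduction and Preliminaries

Many existence theorems for equilibrium problems are deduced from a theorem about games, and they inherit its compactness assumption. This is so in Patriche's paper [15]. It extends the games in choice form of Stefanescu, Ferrara and Stefanescu [18], studied also in [14], and applies them to abstract economies and to the systems of vector quasi-equilibrium problems of Lin, Chen and Ansari [11]. Our aim is to find how far compactness can be removed from the results of [15] that rest on open lower sections.

Behind these results stands Fan's theorem on sets with convex sections [5], which Ma [12] extended to arbitrary families. One of the convex sets in that theorem may be non-compact, by the finite subcover argument familiar from Sion's minimax theorem [17]. Two half-lines already give a counterexample, since each player can try to name the larger number, as in Wald [19]. The extensions known to us that allow several non-compact sets, such as those of Fan [6], Shih and Tan [16], and Lan and Webb [10], impose a coercivity condition on the game.

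We impose no such condition, and ask which strategy sets guarantee an equilibrium. We show that every non-compact convex set has an *escape*, whose length is a regular cardinal, and that two players with escapes of the same length can be given a game without equilibrium. In the other direction, we construct arbitrarily large families of non-compact sets, with distinct escape lengths, on which Fan's theorem holds. The two bounds match. To our knowledge, neither these families nor the exact bound have appeared before.

Our construction of countable escapes follows the closed rays of Klee [8] and of Dobrowolski and Marciszewski [2]. We need polygonal paths, so we include a proof. The paper [2] also gives a non-compact convex set with the fixed point property for continuous maps. Our examples have a different source, since the fixed point theorem for open lower sections fails on every non-compact convex set (Remark 1). The form of our bound recalls Kuratowski's characterization of the cardinals $\aleph_n$ [9], which we do not use.

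We work in ZFC. A *convex set* is a nonempty convex subset of a real Hausdorff topological vector space, with the relative topology. Local convexity is not assumed. The *Lindelöf number* $L(X)$ is the least infinite cardinal $\mathfrak m$ such that every open cover of $X$ has a subcover of size at most $\mathfrak m$. The *weight* of $X$ is the least size of a base. For infinite $\mathfrak m$, weight at most $\mathfrak m$ implies $L(X)\le\mathfrak m$. Regular cardinals are always infinite, and monotone families need not be strictly monotone. Standard facts from topology and set theory are in [3] and [7].

A correspondence $T:X\to2^Y$ has *open lower sections* if $T^{-1}(y)=\{x:y\in T(x)\}$ is open for every $y\in Y$. We write $\overline T$ for the correspondence whose graph is the closure of the graph of $T$. The set $N$ of players has at least two elements and may be infinite. For a family $(X_i)_{i\in N}$ we put $X_{-i}=\prod_{j\ne i}X_j$, with the product topology.

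**Lemma 1** (Fan [5], Ma [12]). *For each $i\in N$, let $X_i$ be a compact convex set, and let $T_i:X_{-i}\to2^{X_i}$ have nonempty convex values and open lower sections. Then there is $x\in\prod_iX_i$ with $x_i\in T_i(x_{-i})$ for all $i$.*

Section 2 treats games and abstract economies, and Section 3 treats vector quasi-equilibrium problems. Section 4 records what remains open. The proofs are in the Appendix.

## 2. Equilibrium results

We describe a game in choice form by its choice correspondences $T_i:X_{-i}\to2^{X_i}$. An *equilibrium* is a profile $x$ with $x_i\in T_i(x_{-i})$ for all $i$. This is the strong equilibrium in choice of [15].

**Definition 1.** A game is *admissible* if every $T_i$ has nonempty convex values and open lower sections. A family $(X_i)_{i\in N}$ of convex sets is *solvable* if every admissible game on it has an equilibrium.

In the generalized games of [15], player $i$ selects a pair in $X_i\times X_i$, subject to constraints $A_i$ and $F_i$. Hypotheses b)–d) of [15, Theorem 2] say that the resulting game is admissible. Every admissible game on the squares arises in this way, with $A_i=F_i\equiv X_i$. So that theorem remains true on $(X_i)$ exactly when $(X_i\times X_i)$ is solvable.

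The same holds for [15, Theorem 1]. There, the set on which a player's choice set is nonempty is assumed nonempty and closed. It is also a union of open lower sections, so by connectedness it is the whole space.

If $(X_i\times X_i)$ is solvable, then so is $(X_i)$, as one sees from the choice sets $X_i\times T_i(y_{-i})$. Hence our negative results apply to both models.

**Definition 2.** Let $X$ be a convex set.

a) A *chain escape of length $\kappa$*, for a regular cardinal $\kappa$, is a decreasing family $(D_\alpha)_{\alpha<\kappa}$ of nonempty, relatively closed, convex subsets of $X$ with empty intersection.

b) A *path escape* consists of a sequence $(x_n)_{n\ge0}$ in $X$ and a continuous function $h:X\to[0,\infty)$ such that $h\ge n$ on each segment $[x_n,x_{n+1}]$. Its length is $\aleph_0$.

We denote by $e(X)$ the set of lengths of all escapes of $X$, of either kind.

**Definition 3.** A convex set is *graded of height $\kappa$*, for a regular cardinal $\kappa$, if it is the union of an increasing family $(X^\alpha)_{\alpha<\kappa}$ of compact convex sets.

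The basic example is
$$B_\kappa=\bigcup_{\alpha<\kappa}Q_\alpha,\qquad Q_\alpha=\{x\in[0,1]^\kappa: x(\xi)=0\text{ for all }\xi\ge\alpha\}.$$
It is a proper dense subset of $[0,1]^\kappa$, so it is not compact.

Escapes detect every failure of compactness.

**Theorem 1.** *Let $X$ be a convex set.*

*a) The set $e(X)$ is empty if and only if $X$ is compact.*

*b) Every $\kappa\in e(X)$ satisfies $\kappa\le L(X)$.*

*c) If $X$ is non-compact and lies in a metrizable topological vector space, then it has a path escape.*

*d) If $X$ is non-compact and graded of height $\kappa$, then $e(X)=\{\kappa\}$.*

The next theorem is the source of the lower bound.

**Theorem 2.** *If a family $(X_i)_{i\in N}$ of convex sets is solvable, then the sets $e(X_i)$ are pairwise disjoint.*

**Remark 1.** The proof also gives, on every non-compact convex set $X$, a correspondence $X\to2^X$ with nonempty convex values, open lower sections and no fixed point. So no strategy set can be non-compact if a player's choice set may depend on his own strategy. The existence results below rely on the fact that, in the model of [15], it depends only on the strategies of the others.

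We turn to existence.

**Theorem 3.** *Let $(X_i)_{i\in N}$ be a family of convex sets and let $i_0\in N$. Suppose that:*

*a) every non-compact $X_i$ with $i\ne i_0$ is graded, of height $\kappa_i>L(X_{i_0})$;*

*b) these heights are pairwise distinct.*

*Then the family is solvable.*

**Corollary 1.** *A family of convex sets, each of which is graded or Lindelöf, is solvable if and only if the sets $e(X_i)$ are pairwise disjoint.*

We can now state the main result. For an infinite cardinal $\mathfrak m$, let $r(\mathfrak m)$ be the number of regular cardinals $\kappa\le\mathfrak m$. For example, $r(\aleph_k)=k+1$ when $k$ is finite.

**Theorem 4.** *Let $\mathfrak m$ be an infinite cardinal.*

*a) A solvable family has at most $r(\mathfrak m)$ non-compact members of Lindelöf number at most $\mathfrak m$. In particular, it has at most $r(\mathfrak m)$ non-compact members of weight at most $\mathfrak m$.*

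*b) There is a family $(X_i)$ of $r(\mathfrak m)$ non-compact convex subsets of $[0,1]^{\mathfrak m}$ such that $(X_i)$ and $(X_i\times X_i)$ are solvable, and remain so when any compact convex sets are added.*

*Thus a solvable family with $n$ non-compact members, $1\le n<\infty$, has a non-compact member of weight at least $\aleph_{n-1}$, and this bound is attained.*

When $r(\mathfrak m)=1$, part b) is read with at least one compact member added. By Theorems 1 and 2, a solvable family has at most one non-compact member that lies in a metrizable vector space, whatever its weight. For a familiar space of mixed strategies, the answer depends on the size of the continuum.

**Corollary 2.** *Let $\Delta$ be the set of finitely additive probabilities on $\mathbb N$, with the weak\* topology of $\ell_\infty^*$, and let $2\le n<\infty$. There is a solvable family of $n$ non-compact convex subsets of $\Delta$ if and only if $2^{\aleph_0}\ge\aleph_{n-1}$. In particular, such a family exists for $n=2$, and it exists for $n=3$ if and only if the continuum hypothesis fails.*

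Solvability can also be undecidable for one explicit family.

**Corollary 3.** *Let $Z$ be the set of functions $[0,1]\to[0,1]$ that vanish Lebesgue almost everywhere, with the topology of pointwise convergence. The triple $([0,\infty),B_{\aleph_1},Z)$ is solvable if and only if every union of $\aleph_1$ Lebesgue null sets is null.*

This condition fails under the continuum hypothesis. It holds under Martin's axiom together with $2^{\aleph_0}>\aleph_1$ [13].

Against the opponent $B_\kappa$ with $\kappa$ uncountable, the condition of Theorem 2 is sufficient for every convex set.

**Theorem 5.** *Let $X$ be a convex set and let $\kappa$ be an uncountable regular cardinal. The pair $(X,B_\kappa)$ is solvable if and only if $\kappa\notin e(X)$.*

For example, let $X$ be a closed convex subset of a Banach space with Corson's property (C) [1]. This property says that every family of closed convex sets with the countable intersection property has nonempty intersection. Then $(X,B_\kappa)$ is solvable for every uncountable regular $\kappa$, however large $L(X)$ is.

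Next, consider a generalized abstract economy $(X_i,A_i,F_i,P_i)_{i\in N}$ as in [15]. Here $A_i,F_i:X_{-i}\to2^{X_i}$ and $P_i:X\times X\to2^{X_i}$, where $X=\prod_iX_i$. Put
$$M_i(x_{-i},y_{-i})=\{(x_i,y_i)\in X_i\times X_i:A_i(x_{-i})\cap P_i(x,y)=\emptyset\}.$$
Conditions a)–c) below restate hypotheses b)–e) of [15, Theorem 3].

**Theorem 6.** *Let $(X_i)_{i\in N}$ be a family of convex sets. Consider the generalized abstract economies on it such that, for every $i$:*

*a) $A_i$ and $F_i$ have nonempty convex values and open lower sections;*

*b) $M_i$ has convex values and open lower sections;*

*c) $M_i(x_{-i},y_{-i})$ meets $A_i(x_{-i})\times F_i(y_{-i})$ for all $(x_{-i},y_{-i})$.*

*The family $(X_i\times X_i)$ is solvable if and only if every such economy has a pair $(x,y)$ with $x_i\in A_i(x_{-i})$, $y_i\in F_i(y_{-i})$ and $A_i(x_{-i})\cap P_i(x,y)=\emptyset$ for all $i$. Hence the largest number of non-compact strategy sets of weight at most $\mathfrak m$ for which this existence statement can hold is $r(\mathfrak m)$.*

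The proof of [15, Theorem 5] uses closed graphs instead of open lower sections. Call a game *closed* if every $T_i$ has nonempty convex values and a closed graph. For closed games the count is different.

**Theorem 7.** *a) If one strategy set is a non-compact convex subset of a metrizable topological vector space, and another convex strategy set has more than one point, then some closed game has no equilibrium.*

*b) If $N$ is finite or countable and $X_i=B_{\aleph_1}$ for all $i$, then every closed game has an equilibrium.*

## 3. Systems of vector quasi-equilibrium problems

For each $i\in N$, let $X_i$ be a convex set and $Y_i$ a topological vector space, and put $X=\prod_iX_i$. Let $A_i,F_i:X_{-i}\to2^{X_i}$ and $f_i:X\times X\times X_i\to2^{Y_i}$ have nonempty values. Let each $C_i(x_{-i})\subset Y_i$ be a proper closed convex cone with nonempty interior.

The systems SGVQEP (I)–(IV) of [15] ask for $(x,y)\in X\times X$ with the following properties for every $i$: $x_i\in\overline{A_i}(x_{-i})$, $y_i\in\overline{F_i}(y_{-i})$, and the condition in the second column below holds for all $u_i\in A_i(x_{-i})$. In the table, $f_i$ stands for $f_i(x,y,u_i)$ and $C_i$ for $C_i(x_{-i})$.

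| Type | Required condition | $\Omega_i(x_{-i})$ | Strict condition |
|---|---|---|---|
| I | $f_i\subset C_i$ | $\operatorname{int}C_i$ | $f_i\subset\Omega_i$ |
| II | $f_i\cap C_i\ne\emptyset$ | $\operatorname{int}C_i$ | $f_i\cap\Omega_i\ne\emptyset$ |
| III | $f_i\cap(-\operatorname{int}C_i)=\emptyset$ | $Y_i\setminus(-C_i)$ | $f_i\subset\Omega_i$ |
| IV | $f_i\not\subset\operatorname{int}C_i$ | $Y_i\setminus C_i$ | $f_i\cap\Omega_i\ne\emptyset$ |

In each row the strict condition implies the required one. The following hypotheses are modelled on [15, Theorems 6, 8, 10 and 12], whose proofs use the compactness of every $X_i$. We call a system *admissible* if, for every $i$:

a) $A_i$ and $F_i$ have convex values and open lower sections, and $\overline{A_i}$ is upper semicontinuous with compact values;

b) $\Omega_i$ has an open graph;

c) for each fixed $(x_i,y_i)$, as a correspondence in $(x_{-i},y_{-i},u_i)$, $f_i$ is upper semicontinuous with compact values (types I and III) or lower semicontinuous (types II and IV);

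d) for each $(x_{-i},y_{-i})$, some $(x_i,y_i)\in A_i(x_{-i})\times F_i(y_{-i})$ satisfies the strict condition for all $u_i\in\overline{A_i}(x_{-i})$;

e) for each $(x_{-i},y_{-i},u_i)$, the set of pairs $(x_i,y_i)$ that satisfy the strict condition is convex or empty.

The requirement on $\overline{A_i}$ is automatic when $X_i$ is compact, and b) is automatic when the cone is constant.

**Theorem 8.** *Fix one of the four types and a family $(X_i)_{i\in N}$ of convex sets.*

*a) If $(X_i\times X_i)$ is solvable, then every admissible system of that type has a solution, with $x_i\in A_i(x_{-i})$ and $y_i\in F_i(y_{-i})$ for all $i$.*

*b) If $(X_i)$ is not solvable, then some admissible system of that type has no solution. It can be chosen with constant constraints, $Y_i=\mathbb R$ and $C_i=[0,\infty)$.*

*Hence the largest number of non-compact strategy sets of weight at most $\mathfrak m$ for which all admissible systems of that type can have solutions is $r(\mathfrak m)$.*

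## 4. Concluding remarks

In the equilibrium theorems with open lower sections, compactness can fail for all players at once, but no two players may have escapes of the same length. This gives the exact number of non-compact strategy sets allowed at each weight.

The necessary condition of Theorem 2 holds for all convex sets. We have proved it sufficient for families of graded or Lindelöf sets, and for pairs that contain some $B_\kappa$ with $\kappa$ uncountable. We do not know whether it is sufficient for all families. The bound of Theorem 4 does not depend on this question.

## 5. Appendix

*Proof of Theorem 1.* An escape of length $\kappa$ gives an increasing open cover $(O_\alpha)_{\alpha<\kappa}$ of $X$ in which no member equals $X$. Indeed, take $O_\alpha=X\setminus D_\alpha$ for a chain and $O_n=\{h<n\}$ for a path. Since $\kappa$ is regular, this cover has no subcover of size less than $\kappa$. This proves b) and shows that compact sets have no escapes.

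*Part c).* We may assume that the ambient space is complete. Its topology comes from a complete invariant metric with balanced balls. We write $|x|$ for the distance from $x$ to $0$, so that $|x+y|\le|x|+|y|$ and $|tx|\le|x|$ for $-1\le t\le1$.

It is enough to find a sequence $(x_n)$ in $X$ whose segments $s_n=[x_n,x_{n+1}]$ form a locally finite family in $X$. For then the sets $S_n=\bigcup_{k\ge n}s_k$ are closed in $X$, decrease, and have empty intersection. Put
$$h(x)=\sum_{n\ge1}\max\{0,\,1-n\operatorname{dist}(x,S_n)\}.$$
Each point has a neighbourhood at positive distance from some $S_m$, so the sum is locally finite and $h$ is continuous. On $s_n$ the first $n$ terms equal $1$, so $h\ge n$ there.

If $X$ is not closed, choose $x_n\in X$ converging to some $z\notin X$. Every point of $s_n$ is within $|x_n-z|+|x_{n+1}-z|$ of $z$, so the family is locally finite in $X$.

Now let $X$ be closed. After a translation, $0\in X$. Put $U_\rho=\{x\in X:|x|\le\rho\}$ for $\rho>0$.

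Suppose first that some $U_\rho$ is compact. For $n\ge1$, the set $\frac1nX\subset X$ is closed and non-compact, so it is not contained in $U_\rho$. By continuity there are $v_n\in X$ and $0<t_n<1/n$ with $|t_nv_n|=\rho$. A subsequence of $(t_nv_n)$ converges to some $u$ with $|u|=\rho$. For each $s\ge0$ we have $st_nv_n\in X$ for large $n$, so $su\in X$. The sequence $x_n=nu$ is as required.

Suppose finally that no $U_\rho$ is compact. Then none of the closed sets $\frac12U_\rho$ is totally bounded. Choose a sequence $(a_n)$ in $\frac12U_1$ with mutual distances at least some $\varepsilon>0$. Then choose a sequence $(b_m)$ in $\frac12U_{\varepsilon/8}$ with mutual distances at least some $\delta>0$.

If $H$ is compact, only finitely many $b_m$ satisfy $\operatorname{dist}(b_m,H)<\delta/3$. Indeed, finitely many open balls of radius $\delta/2$ cover all such points, and each ball contains at most one $b_m$. So we can choose $m_0,m_1,\dots$ such that the segments
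$$p_n=[a_n,a_{n+1}]+b_{m_n}$$
have mutual distances at least $\delta/3$. At step $n$, use $H=(p_0\cup\dots\cup p_{n-1})-[a_n,a_{n+1}]$. The segment
$$q_n=a_{n+1}+[b_{m_n},b_{m_{n+1}}]$$
lies within $\varepsilon/4$ of $a_{n+1}$, so the $q_n$ have mutual distances at least $\varepsilon/2$. Thus $p_0,q_0,p_1,q_1,\dots$ are the consecutive segments of a polygonal path in $\frac12X+\frac12X=X$, and they form a locally finite family. This proves c).

*Part a).* Let $X$ be non-compact. Every Hausdorff topological vector space embeds linearly and topologically in a product $\prod_{j\in J}E_j$ of metrizable ones. For finite $F\subset J$, let $\pi_F$ be the projection onto $\prod_{j\in F}E_j$.

If some $\pi_F(X)$ is non-compact, it has a path escape $((v_n),h)$ by c). Choose $x_n\in X$ with $\pi_F(x_n)=v_n$. Then $((x_n),h\circ\pi_F)$ is a path escape of $X$.

Otherwise all $\pi_F(X)$ are compact. The closure of $X$ in the product is then compact, so it contains a point $z\notin X$. We have $\pi_F(z)\in\pi_F(X)$ for every finite $F$. Hence the relatively closed convex sets $\{x\in X:x_j=z_j\}$, $j\in J$, have the finite intersection property and empty intersection.

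Choose a subfamily $(H_\beta)_{\beta<\lambda}$ with empty intersection, where the cardinal $\lambda$ is as small as possible. Then $\lambda$ is infinite, and $D_\alpha=\bigcap_{\beta\le\alpha}H_\beta$ is nonempty for every $\alpha<\lambda$. Restricting $\alpha$ to a cofinal set of order type $\operatorname{cf}\lambda$ gives a chain escape.

*Part d).* Suppose that $X=\bigcup_{\beta<\kappa}X^\beta$ has an escape of length $\lambda\ne\kappa$, with associated cover $(O_\alpha)_{\alpha<\lambda}$. By compactness, there is a least $\varphi(\beta)<\lambda$ with $X^\beta\subset O_{\varphi(\beta)}$. The map $\varphi:\kappa\to\lambda$ is increasing.

If $\kappa<\lambda$, then $\varphi$ is bounded because $\lambda$ is regular. If $\lambda<\kappa$, then $\varphi$ is constant on an unbounded subset of the regular cardinal $\kappa$, so again it is bounded. Hence some $O_\alpha$ equals $X$, a contradiction. Together with a), this gives $e(X)=\{\kappa\}$. ∎

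*Proof of Theorem 2.* Suppose that the strategy sets $X$ and $Y$ of two different players have escapes of the same length. Let every other player accept all of his strategies. We construct $T:Y\to2^X$ and $S:X\to2^Y$, with nonempty convex values and open lower sections, such that $x\in T(y)$ and $y\in S(x)$ never hold together.

*Case 1: both escapes are chains,* say $(D_\alpha)_{\alpha<\kappa}$ in $X$ and $(D'_\alpha)_{\alpha<\kappa}$ in $Y$. Put
$$\ell(x)=\min\{\alpha:x\notin D_\alpha\},\qquad \ell'(y)=\min\{\alpha:y\notin D'_\alpha\},$$
and define $T(y)=D_{\ell'(y)}$ and $S(x)=D'_{\ell(x)}$. Then $x\in T(y)$ if and only if $\ell'(y)<\ell(x)$. Therefore
$$T^{-1}(x)=\bigcup_{\alpha<\ell(x)}(Y\setminus D'_\alpha)$$
is open, and the same argument applies to $S$. An equilibrium would satisfy $\ell'(y)<\ell(x)<\ell'(y)$, which is impossible.

*Case 2: one escape is a path,* say $((y_n),h)$ in $Y$. Then $X$ has an escape of length $\aleph_0$. So $X$ contains a sequence $(x_n)$ whose segments $s_n=[x_n,x_{n+1}]$ form a locally finite family. For a path escape this follows from the continuity of its function. For a chain escape, choose $x_n\in D_n$, so that $s_n\subset D_n$.

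The set $P=\bigcup_ns_n$ is closed in $X$. It is regular and $\sigma$-compact, hence paracompact. Take a locally finite partition of unity $(\varphi_m)$ on $P$ subordinate to the open cover by the sets $P\setminus\bigcup_{n\ge m}s_n$. The function $g=\sum_m m\varphi_m$ is continuous on $P$, and $g\ge n+1$ on $s_n$.

For $t\ge0$, define
$$\Theta_X(t)=\begin{cases}\{x_n\}&\text{if }t=n,\\ [x_n,x_{n+1}]&\text{if }n<t<n+1.\end{cases}$$
This correspondence has open lower sections, because it is constant between consecutive integers and $x_n\in\Theta_X(t)$ whenever $|t-n|<1$. Define $\Theta_Y$ in the same way from $(y_n)$, and put
$$T(y)=\Theta_X(h(y)),\qquad S(x)=\begin{cases}\Theta_Y(g(x))&\text{if }x\in P,\\ Y&\text{if }x\notin P.\end{cases}$$
Both have nonempty convex values, and the lower sections of $T$ are open. The complement of a lower section of $S$ is closed in $P$, hence in $X$.

Suppose that $x\in T(y)$ and $y\in S(x)$, and let $n=\lfloor h(y)\rfloor$. Then $x\in s_n$, so $g(x)\ge n+1$. Hence $y\in[y_m,y_{m+1}]$ for some $m\ge n+1$. This gives $h(y)\ge n+1$, a contradiction.

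For Remark 1, use $x\mapsto D_{\ell(x)}$ if $X$ has a chain escape, and $x\mapsto\Theta_X(h(x)+1)$ if it has a path escape $((x_n),h)$. ∎

*Proof of Theorem 3.* Let $(T_i)$ be an admissible game. We find compact convex sets $K_i\subset X_i$ such that
$$T_i(z)\cap K_i\ne\emptyset\quad\text{for all }i\in N\text{ and }z\in\prod_{j\ne i}K_j.\tag{1}$$
Lemma 1, applied to the correspondences $T_i\cap K_i$, then gives an equilibrium.

Let $J$ be the set of $i\ne i_0$ for which $X_i$ is non-compact. We well-order $J$ by height and write $X_i=\bigcup_{\alpha<\kappa_i}X_i^\alpha$ for $i\in J$. For $j\notin J\cup\{i_0\}$, put $K_j=X_j$.

Let $i\in J$, and suppose that $K_j$ has been chosen for all $j\in J$ with $j<i$. Put
$$Z_i=\{z\in X_{-i}:z_j\in K_j\text{ for all }j\in J,\ j<i\},$$
$$O_\alpha=\{z\in X_{-i}:T_i(z)\cap X_i^\alpha\ne\emptyset\}\qquad(\alpha<\kappa_i).$$
Each $O_\alpha$ is a union of lower sections, so these sets form an increasing open cover of $X_{-i}$. We claim that one of them contains $Z_i$.

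If not, choose $z^\alpha\in Z_i\setminus O_\alpha$ for every $\alpha<\kappa_i$. For $j\in J$ with $j>i$, the cardinal $\kappa_j$ is regular and greater than $\kappa_i$. So all the points $z_j^\alpha$ lie in one compact set $H_j$ of the form $X_j^\beta$. For the remaining $j\ne i,i_0$, put $H_j=K_j$. The product $H=\prod_{j\ne i,i_0}H_j$ is compact, and every $z^\alpha$ lies in $X_{i_0}\times H$. Consider the increasing family
$$G_\alpha=\{x\in X_{i_0}:\{x\}\times H\subset O_\alpha\}.$$
Since $H$ is compact, these sets cover $X_{i_0}$, and they are open by the tube lemma. As $\kappa_i$ is regular and $L(X_{i_0})<\kappa_i$, some $G_\alpha$ equals $X_{i_0}$. Then $z^\alpha\in O_\alpha$, a contradiction.

This proves the claim. Choose $\alpha$ with $Z_i\subset O_\alpha$ and put $K_i=X_i^\alpha$. By transfinite recursion, $K_i$ is now defined for all $i\ne i_0$.

The compact set $\prod_{j\ne i_0}K_j$ is covered by finitely many lower sections $T_{i_0}^{-1}(v_1),\dots,T_{i_0}^{-1}(v_m)$. Put $K_{i_0}=\operatorname{co}\{v_1,\dots,v_m\}$. Then (1) holds for $i_0$. It holds for $i\in J$ because $\prod_{j\ne i}K_j\subset Z_i$, and for the other players because $K_i=X_i$. ∎

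*Proof of Corollary 1.* Necessity is Theorem 2. Suppose that the sets $e(X_i)$ are pairwise disjoint. By Theorem 1, a non-compact Lindelöf set has $e(X_i)=\{\aleph_0\}$, so there is at most one such member. Take it as $X_{i_0}$. If there is none, add a player $i_0$ with a single strategy.

Graded sets of height $\aleph_0$ are Lindelöf. So all other non-compact members are graded of uncountable height, and their heights are distinct by Theorem 1 d). Theorem 3 applies. ∎

*Proof of Theorem 4.* a) For each member in question, choose $\kappa_i\in e(X_i)$. This is possible by Theorem 1 a), and $\kappa_i\le\mathfrak m$ by Theorem 1 b). By Theorem 2, the map $i\mapsto\kappa_i$ is injective.

b) Take the sets $B_\kappa$ for all regular $\kappa\le\mathfrak m$, embedded in $[0,1]^{\mathfrak m}$ by adding zero coordinates. Both $B_\kappa$ and $B_\kappa\times B_\kappa$ are non-compact and graded of height $\kappa$. Theorem 1 and Corollary 1 give the conclusion. ∎

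*Proof of Corollary 2.* The set $\Delta$ is compact and has weight at most $2^{\aleph_0}$, since $\ell_\infty$ has $2^{\aleph_0}$ elements. By Theorem 4 a), the existence of the family implies $n\le r(2^{\aleph_0})$, that is, $\aleph_{n-1}\le2^{\aleph_0}$.

Conversely, let $\kappa\le2^{\aleph_0}$ be regular. By the Hewitt–Marczewski–Pondiczery theorem, $[0,1]^\kappa$ has a dense sequence $(d_k)_{k\in\mathbb N}$. Define $\Phi_\kappa:\Delta\to[0,1]^\kappa$ by
$$\Phi_\kappa(\mu)(\xi)=\int_{\mathbb N}d_k(\xi)\,d\mu(k).$$
This map is continuous and affine. Its image is compact and contains every $d_k$, so the map is onto.

The set $\Phi_\kappa^{-1}(B_\kappa)=\bigcup_{\alpha<\kappa}\Phi_\kappa^{-1}(Q_\alpha)$ is graded of height $\kappa$. It maps onto $B_\kappa$, so it is not compact. Apply Corollary 1 to these sets for $\kappa=\aleph_0,\dots,\aleph_{n-1}$. ∎

*Proof of Corollary 3.* It is enough to consider null subsets of $[0,1]$. Suppose that null sets $E_\beta\subset[0,1]$, $\beta<\aleph_1$, have a union that is not null. Then the sets
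$$D_\alpha=\Big\{z\in Z:z=1\text{ on }\bigcup_{\beta\le\alpha}E_\beta\Big\}$$
form a chain escape of length $\aleph_1$. Since $\aleph_1\in e(B_{\aleph_1})$, the triple is not solvable.

Now suppose that all such unions are null, and take an admissible game. The space $[0,\infty)\times B_{\aleph_1}$ has weight at most $\aleph_1$. So it is covered by the lower sections of at most $\aleph_1$ strategies of the third player. These strategies all vanish outside one null set $E$. Hence the compact convex set $K=\{z\in Z:z=0\text{ outside }E\}$ meets every choice set of the third player. The game restricts to an admissible game on $([0,\infty),B_{\aleph_1},K)$, which has an equilibrium by Theorem 3. ∎

*Proof of Theorem 5.* Necessity follows from Theorem 2, since $e(B_\kappa)=\{\kappa\}$. Suppose that $\kappa\notin e(X)$, and let $T:B_\kappa\to2^X$ and $S:X\to2^{B_\kappa}$ form an admissible game.

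By a *box* we mean a subset of $[0,1]^\kappa$ defined by confining finitely many coordinates to open intervals with rational endpoints. Let $\alpha<\kappa$ be a nonzero limit ordinal. Since $Q_\alpha$ is compact, it is covered by a finite list of boxes $R_k^\alpha$ that use only coordinates below $\alpha$ and satisfy
$$R_k^\alpha\cap Q_\alpha\subset T^{-1}(x_k^\alpha)\quad\text{for some }x_k^\alpha\in X.$$

All the coordinates used lie below some $\gamma(\alpha)<\alpha$. By Fodor's pressing-down lemma, $\gamma(\alpha)$ has a constant value $\gamma$ on an unbounded set of $\alpha$. There are fewer than $\kappa$ finite lists of boxes with coordinates below $\gamma$. So there is an unbounded set $A\subset\kappa$ on which the list is always the same, say $R_1,\dots,R_m$. Put
$$V_{k,\beta}=\operatorname{co}\{x_k^\alpha:\alpha\in A,\ \alpha\ge\beta\}\qquad(1\le k\le m,\ \beta<\kappa).$$
The boxes $R_k$ cover every $Q_\beta$. Since $Q_\beta\subset Q_\alpha$ for $\alpha\ge\beta$ and $T$ has convex values,
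$$V_{k,\beta}\subset T(y)\quad\text{for all }y\in R_k\cap Q_\beta.\tag{2}$$

As $X$ has no chain escape of length $\kappa$, for each $k$ there is a point $p_k\in\bigcap_{\beta<\kappa}\operatorname{cl}_XV_{k,\beta}$. The polytope $\operatorname{co}\{p_1,\dots,p_m\}$ lies in a finite union $U=S^{-1}(y_1)\cup\dots\cup S^{-1}(y_l)$. Choose $\beta$ with $y_1,\dots,y_l\in Q_\beta$.

The set $U$ is open, and the simplex of convex coefficients is compact. By the tube lemma, there are neighbourhoods $W_k$ of $p_k$ in $X$ such that $\operatorname{co}\{w_1,\dots,w_m\}\subset U$ whenever $w_k\in W_k$ for all $k$. Choose $w_k\in W_k\cap V_{k,\beta}$ and put $K=\operatorname{co}\{w_1,\dots,w_m\}$.

For $x\in K$, the set $S(x)$ meets $Q_\beta$, because $K\subset U$. For $y\in Q_\beta$, the set $T(y)$ meets $K$, by (2). Lemma 1, applied on $(K,Q_\beta)$, gives an equilibrium. ∎

*Proof of Theorem 6.* As in [15], an economy satisfying a)–c) defines an admissible game on $(X_i\times X_i)$, with choice sets
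$$M_i(x_{-i},y_{-i})\cap\big(A_i(x_{-i})\times F_i(y_{-i})\big).$$
Its equilibria are the required pairs.

Conversely, let $(T_i)$ be an admissible game on the squares. Put $A_i=F_i\equiv X_i$. Let $P_i(x,y)=\emptyset$ if $(x_i,y_i)\in T_i(x_{-i},y_{-i})$, and $P_i(x,y)=X_i$ otherwise. Then $M_i=T_i$, conditions a)–c) hold, and the required pairs are exactly the equilibria of the game.

The last assertion follows from Theorem 4, because solvability of $(X_i\times X_i)$ implies that of $(X_i)$. ∎

*Proof of Theorem 7.* a) Call the two sets $X$ and $Y$, and let all other players accept every strategy. By Theorem 1 c), $X$ has a path escape $((x_n),h)$. Let $\gamma:[0,\infty)\to X$ be the piecewise affine path with $\gamma(n)=x_n$. Then $h(\gamma(t))>t-1$ for all $t$.

Let $\sigma:[0,1]\to Y$ parametrize a nondegenerate segment. This segment is compact and $Y$ is completely regular, so there is a continuous $\rho:Y\to[0,1]$ with $\rho(\sigma(t))=t$. Put
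$$S(x)=\Big\{\sigma\Big(\frac1{h(x)+1}\Big)\Big\},\qquad T(y)=\begin{cases}\{\gamma(1/\rho(y))\}&\text{if }\rho(y)>0,\\ \{x_0\}&\text{if }\rho(y)=0.\end{cases}$$

The graph of $S$ is closed, and so is the part of the graph of $T$ over $\{\rho=0\}$. The other part is closed in $\{\rho>0\}\times X$. It lies in the closed set $\{(y,x):\rho(y)(h(x)+1)\ge1\}$, on which $\rho>0$, so it is closed in $Y\times X$. Thus the game is closed. An equilibrium would satisfy $x=\gamma(h(x)+1)$, which gives $h(x)>h(x)$.

b) For $\beta<\aleph_1$, put
$$H_{i,\beta}=\{z\in X_{-i}:T_i(z)\cap Q_\beta\ne\emptyset\}.$$
These sets are closed, since $T_i$ has a closed graph and $Q_\beta$ is compact. They increase with $\beta$ and cover $X_{-i}$.

For $\alpha<\aleph_1$, the space $Q_\alpha^{N\setminus\{i\}}$ is separable. Some $H_{i,\beta}$ contains a countable dense subset of it, and hence all of it. Since $N$ is countable, we can choose countable ordinals $\alpha_0<\alpha_1<\cdots$ such that
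$$Q_{\alpha_n}^{N\setminus\{i\}}\subset H_{i,\alpha_{n+1}}\quad\text{for all }i\text{ and }n.$$
Let $\delta=\sup_n\alpha_n$. The union of the sets on the left is dense in $Q_\delta^{N\setminus\{i\}}$, so $Q_\delta^{N\setminus\{i\}}\subset H_{i,\delta}$.

Hence $x\mapsto\prod_i(T_i(x_{-i})\cap Q_\delta)$ has nonempty convex values and a closed graph on $Q_\delta^N$, which is a compact convex subset of a locally convex space. By Fan's fixed point theorem [4] it has a fixed point, and this point is an equilibrium. ∎

*Proof of Theorem 8.* a) Let $T_i(x_{-i},y_{-i})$ be the set of pairs in $A_i(x_{-i})\times F_i(y_{-i})$ that satisfy the strict condition for all $u_i\in\overline{A_i}(x_{-i})$. It is nonempty by hypothesis d), and convex by hypotheses a) and e).

Fix $(x_i,y_i)$, and let $G$ be the set of triples $(x_{-i},y_{-i},u_i)$ that satisfy the strict condition. We show that $G$ is open. Given a point of $G$, let $H$ be the compact value of $f_i$ there (types I and III), or a single point of $f_i\cap\Omega_i$ (types II and IV). By hypothesis b) and compactness, there are open sets $U\ni x_{-i}$ and $V\supset H$ such that $U\times V$ lies in the graph of $\Omega_i$. By hypothesis c), at nearby triples the value of $f_i$ is contained in $V$ (types I and III) or meets $V$ (types II and IV). So nearby triples belong to $G$.

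Suppose now that $\{(x_{-i},y_{-i})\}\times\overline{A_i}(x_{-i})\subset G$. By compactness, this set lies in a product of two open sets contained in $G$. By the upper semicontinuity of $\overline{A_i}$, the same inclusion then holds at all nearby $(x_{-i},y_{-i})$. The lower section $T_i^{-1}(x_i,y_i)$ is the intersection of the open set where this inclusion holds with $A_i^{-1}(x_i)\times F_i^{-1}(y_i)$, so it is open.

Thus $(T_i)$ is an admissible game on $(X_i\times X_i)$, and any equilibrium of it solves the system.

b) Let $(T_i)$ be an admissible game on $(X_i)$ without equilibrium. Choose $a_i\in X_i$, and put $A_i\equiv\{a_i\}$, $F_i\equiv X_i$, $Y_i=\mathbb R$ and $C_i\equiv[0,\infty)$. Define $f_i(x,y,u_i)$ as follows.

| Type | If $y_i\in T_i(y_{-i})$ | Otherwise |
|---|---|---|
| I, III | $\{1\}$ | $[-1,1]$ |
| II | $[-1,1]$ | $\{-1\}$ |
| IV | $[-1,1]$ | $\{1\}$ |

Hypotheses a) and b) are immediate. Hypothesis c) holds because $T_i^{-1}(y_i)$ is open. For each type, both the required condition and the strict condition are equivalent to $y_i\in T_i(y_{-i})$. This gives hypotheses d) and e). It also shows that a solution $(x,y)$ would make $y$ an equilibrium of the game, so there is no solution.

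The last assertion follows from a), b) and Theorem 4. ∎
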